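\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for the Neural Stream Function Method
in Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
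Electrical impedance tomography (EIT) seeks an interior conductivity from
boundary voltages and currents. X.~Li recently introduced a neural stream
function method for the planar problem with Lipschitz conductivities and
proved a convergence theorem that accounts for approximation, noise, and
sampling. The hardest step in that proof is a density theorem in
$H^2\cap H_0^1$, which requires sharp trace theorems and an analysis of the
corners of the domain. We prove the full convergence theorem without this
step. In the norm that the loss measures, the boundary and the interior can
be approximated one after the other, and the required density takes a few
lines. The proof applies to every boundary factor whose normal derivative is
nonzero almost everywhere, and it treats smooth domains and curvilinear
polygons together.
\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) is the problem of finding the
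conductivity of a body from the currents produced by voltages applied to its
surface. Its mathematical study goes back to Calder\'on \cite{Calderon}. In
the plane, complete boundary data determine the conductivity \cite{AP}, but a
numerical method has to work with a finite number of noisy measurements.

One family of methods treats the conductivity and the interior fields as
simultaneous unknowns and minimizes the defect in Ohm's law. This idea is
associated with Kohn and Vogelius \cite{KV}; see \cite{Kaltenbacher} for a
treatment with stream functions and regularization. Neural networks have been
used to represent the unknowns in both the weak form \cite{Bao} and the
strong form \cite{Kalout} of the conductivity equation. Li \cite{Li} combines
a stream function formulation with networks that satisfy the conductivity
constraints and the applied voltages exactly. The main result,
\cite[Theorem~4.13]{Li}, bounds the current error of a minimizer of the
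sampled loss by approximation, noise, and sampling errors, and shows that it
tends to zero for suitable networks and sample sizes. Under a stability
assumption, the conductivities then approach the set of exact solutions.

The difficulty lies in the approximation error. The potentials have the form
$F+\rho U$, where $F$ extends the voltage, $U$ is a network, and the boundary
factor $\rho$ vanishes on $\partial\Omega$. This is the classical ansatz of
Kantorovich \cite{KK}, whose completeness is studied in \cite{Rvachev}. For
smooth domains and data one can divide by $\rho$: Tepakbong, Fan, Zhou, and
Zhou \cite[Proposition~2.8]{TFZZ} show that the quotient is regular if the
normal derivative of $\rho$ never vanishes. That result does not cover
Lipschitz conductivities or domains with corners. Li therefore constructs a
factor for which $\rho\,C^2(\overline\Omega)$ is dense in
$H^2(\Omega)\cap H_0^1(\Omega)$ \cite[Lemma~4.5 and Appendix~A]{Li}. The
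argument uses a bounded right inverse of the normal trace and the description
of $H_0^2(\Omega)$ by traces. On polygons it also uses the Lions--Magenes
spaces $H_{00}^{1/2}$ and weighted multiplier estimates at the vertices. We
know of no other proof of the convergence theorem.

In this paper, we show that none of these tools is needed for the
approximation. The loss sees a potential only through its gradient in
$L^2(\Omega)$ and in $L^2(\partial\Omega)$. To approximate
$w\in H^2\cap H_0^1$ in this sense, we first choose a smooth $a$ such that
$\rho a$ has nearly the same normal derivative as $w$ in
$L^2(\partial\Omega)$. The difference $w-\rho a$ may be very large inside the
domain. However, it lies in $H_0^1(\Omega)$, so a test function $\phi$
removes almost all of it without affecting the boundary. The approximant is
$\rho\,(a+\phi/\rho)$. This is Lemma~\ref{lem:density}, and it replaces the
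$H^2$ density theorem.

Li also begins by matching the normal derivative, and division of a test
function by $\rho$ is a known device; see \cite[Lemma~A.1]{Li} and
\cite[Lemma~2.5]{HN}. Our contribution is the change of norm, after which the
remaining mismatch in the normal derivative no longer has to be lifted into
the domain. We shorten two other steps by standard means. The current error
is computed by testing against a solution of the conductivity equation, as in
Alessandrini's identity \cite{Alessandrini}. A single equicontinuity
argument, of a kind familiar in statistics \cite{Newey}, covers both Monte
Carlo sampling and deterministic quadrature. The method, the theorem, the
splitting into three errors, and the selection of sample sizes by the
Borel--Cantelli lemma are taken from \cite{Li}.

No result of \cite{Li} is used in our proofs. Beyond basic Sobolev space
theory and probability, we quote three classical results, all of which are
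also used there: $H^2$ regularity for the Dirichlet problem, the existence of
stream functions, and Hornik's approximation theorem.

Sections~\ref{sec:problem} and~\ref{sec:neural} recall the inverse problem
and the method. Section~\ref{sec:analysis} contains the proof and ends with
the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} comments
on its scope. Appendix~\ref{app:factor} shows that our hypothesis on $\rho$
can always be met, holds in the setting of \cite{Li}, and cannot be dropped.

\section{The inverse problem and the stream function}
\label{sec:problem}

In this section, we fix the notation and introduce the exact fields that the
networks have to approximate.

Throughout, $\Omega\subset\R^2$ is a bounded, simply connected domain. Either
its boundary is $C^{1,1}$, or it is a convex curvilinear polygon with
finitely many $C^{1,1}$ edges. In the first case we regard $\partial\Omega$
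as a single edge without vertices. Since $\Omega$ is Lipschitz, restrictions
of functions in $C^\infty(\R^2)$ are dense in $H^2(\Omega)$, the trace is
bounded from $H^1(\Omega)$ to $L^2(\partial\Omega)$, and its kernel
$H_0^1(\Omega)$ is the closure of $C_c^\infty(\Omega)$
\cite[Chapter~1]{Grisvard}. We give its range $H^{1/2}(\partial\Omega)$ the
quotient norm, which is equivalent to the usual one, and denote the dual by
$H^{-1/2}(\partial\Omega)$. Boundary values are always traces. For scalar or
vector valued $v\in H^1(\Omega)$, put
\begin{equation}
\|v\|_*:=\|v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)}
\leq C_\Omega\|v\|_{H^1(\Omega)}.
\label{eq:star}
\end{equation}

Let $\nu$ be the outer unit normal, $\tau=(-\nu_2,\nu_1)$, and
$\nabla^\perp\psi=(\partial_{x_2}\psi,-\partial_{x_1}\psi)$. Because
$\diver\nabla^\perp\psi=0$ and $\nabla^\perp\psi\cdot\nu=\partial_\tau\psi$,
the divergence theorem reads
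\begin{equation}
\int_\Omega\nabla^\perp\psi\cdot\nabla v\,dx
=\int_{\partial\Omega}v\,\partial_\tau\psi\,ds,
\qquad \psi\in H^2(\Omega),\quad v\in H^1(\Omega).
\label{eq:green}
\end{equation}
The left side vanishes for $\psi\in C_c^\infty(\Omega)$, hence for
$\psi\in H_0^1(\Omega)$. This gives the familiar fact that
\begin{equation}
\partial_\tau z=0\quad\text{a.e. on }\partial\Omega
\qquad\text{for }z\in H^2(\Omega)\cap H_0^1(\Omega).
\label{eq:tangential}
\end{equation}

Given constants $0<c_1\leq c_2$ and a Lipschitz function
$\sigma_b:\partial\Omega\to[c_1,c_2]$, the admissible conductivities are
\[
\A=\{\sigma\in C^{0,1}(\overline\Omega):
c_1\leq\sigma\leq c_2,\ \sigma|_{\partial\Omega}=\sigma_b\}.
\]
For $\sigma\in\A$ and $f\in H^{1/2}(\partial\Omega)$, let
$u_\sigma(f)\in H^1(\Omega)$ be the weak solution of
$\diver(\sigma\nabla u)=0$ with trace $f$. The current
$\Lambda_\sigma f\in H^{-1/2}(\partial\Omega)$ is defined by
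\begin{equation}
\langle\Lambda_\sigma f,v|_{\partial\Omega}\rangle
=\int_\Omega\sigma\nabla u_\sigma(f)\cdot\nabla v\,dx,
\qquad v\in H^1(\Omega).
\label{eq:dn}
\end{equation}
We use two classical facts about these domains.
\begin{enumerate}[label=(\Alph*)]
\item If $\sigma\in\A$, $w\in H_0^1(\Omega)$, and
$\diver(\sigma\nabla w)\in L^2(\Omega)$, then $w\in H^2(\Omega)$
\cite[Theorems~2.2.2.3 and~3.2.1.2]{Grisvard}.
\item Every divergence free field in $L^2(\Omega;\R^2)$ equals
$\nabla^\perp\psi$ for some $\psi\in H^1(\Omega)$
\cite[Chapter~I, Theorem~3.1]{GR}.
\end{enumerate}

As in \cite{Li}, the applied voltages $f_1,\ldots,f_M$ are the traces of
fixed liftings $F_1,\ldots,F_M\in H^2(\Omega)$. Let $\bar\sigma\in\A$ be the
true conductivity, and set $\bar u_i=u_{\bar\sigma}(f_i)$ and
$g_i=\Lambda_{\bar\sigma}f_i$. By (A), we have
$\bar u_i-F_i\in H^2(\Omega)\cap H_0^1(\Omega)$. The field
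$\bar\sigma\nabla\bar u_i$ is therefore in $H^1$, and (B) provides
$\bar\psi_i\in H^2(\Omega)$ with
\begin{equation}
\nabla^\perp\bar\psi_i=\bar\sigma\nabla\bar u_i,
\qquad
\partial_\tau\bar\psi_i=g_i.
\label{eq:exact}
\end{equation}
The second identity follows from the first by \eqref{eq:green} and
\eqref{eq:dn}. In particular, $g_i\in L^2(\partial\Omega)$. The measured
currents are functions $g_i^\delta\in L^2(\partial\Omega)$ with
\begin{equation}
\frac1M\sum_{i=1}^M\|g_i^\delta-g_i\|_{L^2(\partial\Omega)}^2\leq\delta^2.
\label{eq:noise}
\end{equation}

\section{The neural minimization problem}
\label{sec:neural}

In this section, we recall the trial functions and the losses of \cite{Li}
and state our hypothesis on the boundary factor.

\subsection{Networks and trial functions}

The unknowns are represented by a scalar network $S$ and by $M$ networks with
two outputs $(U_i,P_i)$. They are fully connected, with input $x\in\R^2$, an
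affine output layer, and a bounded nonconstant activation
$\varphi_{\mathrm{act}}\in C^2(\R)$. Their weights and biases form a vector
$\Theta$, which ranges over a box $\K=[-R,R]^{N_{\mathrm{par}}}$. Each output
is jointly $C^2$ in $(\Theta,x)$.

A \emph{boundary factor} is a function $\rho\in C^{1,1}(\overline\Omega)$
that is positive in $\Omega$ and zero on $\partial\Omega$. We fix any
boundary factor such that
\begin{equation}
\partial_\nu\rho\neq0\quad\text{a.e. on }\partial\Omega.
\label{eq:rho}
\end{equation}
An example on $(-1,1)^2$ is $(1-x_1^2)(1-x_2^2)$. Such factors always exist,
and every factor allowed in \cite[Theorem~4.13]{Li} is among them; see
Appendix~\ref{app:factor}.

We also fix a Lipschitz extension $A_b$ of $\sigma_b$ to $\overline\Omega$, a
point $x_\star\in\partial\Omega$, and baselines $B_i\in H^2(\Omega)$ with
$B_i(x_\star)=0$. Li builds the baselines from the measured currents; here
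they may be arbitrary. With $\clip(t)=\max\{c_1,\min\{t,c_2\}\}$, the trial
functions are
\begin{equation}
\sigma^\Theta=\clip(A_b+\rho S),\qquad
u_i=F_i+\rho U_i,\qquad
\psi_i=B_i+P_i-P_i(x_\star).
\label{eq:trial}
\end{equation}
For all $\Theta$, we have $\sigma^\Theta\in\A$ and
$u_i,\psi_i\in H^2(\Omega)$, and $u_i$ has trace $f_i$.

\subsection{The continuous loss}

The residuals are
\[
s_i=\nabla^\perp\psi_i-\sigma^\Theta\nabla u_i\in H^1(\Omega;\R^2),
\qquad
d_i^\delta=\partial_\tau\psi_i-g_i^\delta,
\qquad
d_i=\partial_\tau\psi_i-g_i.
\]
For fixed weights $\lambda_b,\lambda_q>0$, the loss is
\[
\J^\delta(\Theta)=\frac1M\sum_{i=1}^M\Bigl(
\|s_i\|_{L^2(\Omega)}^2+\lambda_b\|s_i\|_{L^2(\partial\Omega)}^2
+\lambda_q\|d_i^\delta\|_{L^2(\partial\Omega)}^2\Bigr).
\]
Replacing $d_i^\delta$ by $d_i$, with the baselines unchanged, gives the
exact data loss $\J$. The square root of the loss is a norm of the tuple of
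residuals, so \eqref{eq:noise} and the triangle inequality give
\begin{equation}
\bigl|\J^\delta(\Theta)^{1/2}-\J(\Theta)^{1/2}\bigr|\leq\lambda_q^{1/2}\delta.
\label{eq:noise-loss}
\end{equation}

\subsection{The sampled loss}

For point counts $\bN=(N_\Omega,N_b,N_q)$, let $\I_\Omega$ be a weighted sum
over $N_\Omega$ nodes in $\Omega$, and let $\I_b$ and $\I_q$ be weighted sums
over $N_b$ and $N_q$ nodes on $\partial\Omega$. The sampled loss is
\[
\J_\bN^\delta(\Theta)=\frac1M\sum_{i=1}^M\Bigl(
\I_\Omega[|s_i|^2]+\lambda_b\,\I_b[|s_i|^2]
+\lambda_q\,\I_q[|d_i^\delta|^2]\Bigr).
\]
The sums are formed by one of two rules.
\begin{itemize}
\item \emph{Monte Carlo sampling.} The nodes of each sum are the first terms
of a sequence of independent uniform points. The weights are equal and add up
to $|\Omega|$ or $|\partial\Omega|$. The three sequences need not be
independent of one another. Point values of the residuals are computed from
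fixed finite Borel representatives of $\nabla F_i$, $\nabla B_i$, their
traces, and $g_i^\delta$.
\item \emph{Deterministic quadrature.} Each sum has one node in each cell of
a partition, weighted by the measure of the cell. The open edges are
partitioned separately, and the largest cell diameter tends to zero as the
point count grows. For this rule we assume that
$F_i,B_i\in C^1(\overline\Omega)$ and that $g_i^\delta$ is uniformly
continuous on each edge.
\end{itemize}
The assumptions of the second rule follow from those of
\cite[Proposition~4.10]{Li}, where $F_i,B_i\in W^{2,\infty}(\Omega)$ and
$g_i^\delta$ is Lipschitz on each edge. To treat the rules together, we
regard the second as defined on a probability space with one point. For that
rule, ``almost surely'' thus means ``always.''

\section{Convergence analysis}
\label{sec:analysis}

In this section, we prove the convergence theorem. It is stated in terms of
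the physical residual and the solution set,
\[
\mathcal R(\sigma)=\frac1M\sum_{i=1}^M
\|\Lambda_\sigma f_i-g_i\|_{H^{-1/2}(\partial\Omega)}^2,
\qquad
\mathcal M=\{\sigma\in\A:\mathcal R(\sigma)=0\}.
\]
We show in turn that the loss controls $\mathcal R$, that networks can make
the loss small, and that the sampled loss converges uniformly.

\subsection{An identity for the physical residual}

\begin{proposition}
\label{prop:residual}
There is a constant $C_0$, depending only on $\Omega$, $c_1$, $c_2$, and
$\lambda_q$, such that $\mathcal R(\sigma^\Theta)\leq C_0\J(\Theta)$ for all
trial functions \eqref{eq:trial}.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma^\Theta$. Take $h\in H^{1/2}(\partial\Omega)$ of norm one
and let $v=u_\sigma(h)$. Since $v$ is a weak solution and
$u_i-u_\sigma(f_i)\in H_0^1(\Omega)$, we may replace $u_\sigma(f_i)$ by $u_i$
in \eqref{eq:dn}. Substituting $\sigma\nabla u_i=\nabla^\perp\psi_i-s_i$ and
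using \eqref{eq:green}, we find
\[
\langle\Lambda_\sigma f_i-g_i,h\rangle
=\int_{\partial\Omega}d_i\,h\,ds-\int_\Omega s_i\cdot\nabla v\,dx.
\]
The function $v$ minimizes $\int_\Omega\sigma|\nabla v|^2\,dx$ among
extensions of $h$, so $\|\nabla v\|_{L^2(\Omega)}^2\leq c_2/c_1$. Also
$\|h\|_{L^2(\partial\Omega)}\leq C_\Omega$ by \eqref{eq:star}. The
Cauchy--Schwarz inequality now gives the claim with
$C_0=c_2/c_1+C_\Omega^2/\lambda_q$.
\end{proof}

Together with \eqref{eq:noise-loss}, this recovers \cite[Theorem~4.2]{Li}.
The statements about the conductivity itself depend on the following
hypothesis, which is \cite[Assumption~4.3]{Li}.

\begin{assumption}
\label{ass:stability}
All $\sigma\in\A$ satisfy
$\dist_{C(\overline\Omega)}(\sigma,\mathcal M)\leq\omega(\mathcal R(\sigma))$,
where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and
$\lim_{t\to0}\omega(t)=0$.
\end{assumption}

\subsection{Approximation in the norm of the loss}

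The next lemma is the main step.

\begin{lemma}
\label{lem:density}
For $w\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\varepsilon>0$, there is
$q\in C^1(\R^2)$ such that $\|\nabla(w-\rho q)\|_*<2\varepsilon$.
\end{lemma}

\begin{proof}
The functions $a\,\partial_\nu\rho$ with $a\in C^\infty(\R^2)$ are dense in
$L^2(\partial\Omega)$. Indeed, if $h$ is orthogonal to all of them, then the
measure $h\,\partial_\nu\rho\,ds$ is zero, and $h=0$ by \eqref{eq:rho}.
Choose $a$ with
$\|\partial_\nu w-a\,\partial_\nu\rho\|_{L^2(\partial\Omega)}<\varepsilon$.
The function $z=w-\rho a$ lies in $H^2(\Omega)\cap H_0^1(\Omega)$, so
\eqref{eq:tangential} gives
\[
\|\nabla z\|_{L^2(\partial\Omega)}
=\|\partial_\nu w-a\,\partial_\nu\rho\|_{L^2(\partial\Omega)}<\varepsilon.
\]
Since $z\in H_0^1(\Omega)$, there is $\phi\in C_c^\infty(\Omega)$ with
$\|\nabla(z-\phi)\|_{L^2(\Omega)}<\varepsilon$. Put $q=a+\phi/\rho$, where the
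quotient is extended by zero outside $\Omega$. Then $q\in C^1(\R^2)$ and
$w-\rho q=z-\phi$. As $\nabla\phi=0$ on $\partial\Omega$, the two estimates
prove the lemma.
\end{proof}

We pass from $C^1$ functions to networks by Hornik's theorem
\cite[Theorem~3]{Hornik}, in the following form.
\begin{enumerate}[label=(\Alph*),start=3]
\item If the activation is $C^1$, bounded, and nonconstant, then every
$q\in C^1(\R^2)$ is a limit in $C^1(\overline\Omega)$ of scalar networks with
one hidden layer.
\end{enumerate}

\begin{proposition}
\label{prop:approximation}
For any baselines and any $\eta>0$, the architectures and the box $\K$ can be
chosen so that $\J(\Theta)<\eta$ for some $\Theta\in\K$.
\end{proposition}

\begin{proof}
By \eqref{eq:exact}, we have $d_i=\partial_\tau(\psi_i-\bar\psi_i)$ and
\[
s_i=\nabla^\perp(\psi_i-\bar\psi_i)-\sigma^\Theta\nabla(u_i-\bar u_i)
-(\sigma^\Theta-\bar\sigma)\nabla\bar u_i.
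\]
The latter identity holds in $H^1(\Omega;\R^2)$, hence also on
$\partial\Omega$. Since $0<\sigma^\Theta\leq c_2$ and
$\|\nabla\bar u_i\|_*<\infty$, it suffices to make
\[
\|\nabla(\psi_i-\bar\psi_i)\|_*,\qquad
\|\nabla(u_i-\bar u_i)\|_*,\qquad
\|\sigma^\Theta-\bar\sigma\|_{C(\overline\Omega)}
\]
arbitrarily small. These quantities depend only on $P_i$, $U_i$, and $S$,
respectively, and they are continuous in the $C^1(\overline\Omega)$ norm. By
(C), we may therefore use arbitrary functions in $C^1(\R^2)$ in place of
networks.

For $P_i$, take a smooth function close to $\bar\psi_i-B_i$ in $H^2(\Omega)$
and use \eqref{eq:star}. For $U_i$, apply Lemma~\ref{lem:density} to
$w=\bar u_i-F_i$. For $S$, note that $\bar\sigma-A_b$ is continuous and zero
on $\partial\Omega$, so it is uniformly close to some
$\phi\in C_c^\infty(\Omega)$. Take $S=\phi/\rho$ and use that $\clip$ is
$1$-Lipschitz and fixes $\bar\sigma$.

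Finally, the scalar networks for $U_i$ and $P_i$, placed side by side, form
one network with two outputs. Any box containing the resulting parameter
vector will do.
\end{proof}

\subsection{Sampling and convergence}

\begin{proposition}
\label{prop:sampling}
Fix the data, baselines, architectures, and box $\K$. For either rule, the
losses $\J$, $\J^\delta$, and $\J_\bN^\delta$ are continuous on $\K$, and
\[
\sup_{\K}|\J_\bN^\delta-\J^\delta|\to0
\qquad\text{almost surely as }\min\bN\to\infty.
\]
\end{proposition}

\begin{proof}
The network outputs and their spatial gradients are bounded and Lipschitz in
$\Theta\in\K$, uniformly on $\overline\Omega$. So is $\sigma^\Theta$, which
moreover does not depend on $\Theta$ on $\partial\Omega$. From
\[
s_i=\nabla^\perp B_i+\bigl[\nabla^\perp P_i-\sigma^\Theta\nabla(\rho U_i)\bigr]
-\sigma^\Theta\nabla F_i
\]
we see that, for some constant $L$, the value of $s_i$ at $x\in\Omega$ is
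Lipschitz in $\Theta$ with constant $L(1+|\nabla F_i(x)|)$, and the boundary
values of $s_i$ and $d_i^\delta$ are Lipschitz with constant $L$. Put
$G=M^{-1}\sum_i(1+|\nabla F_i|)^2\in L^1(\Omega)$. By the triangle
inequality, $(\J_\bN^\delta)^{1/2}$ is Lipschitz on $\K$ with constant
\[
L\bigl(\I_\Omega[G]+(\lambda_b+\lambda_q)|\partial\Omega|\bigr)^{1/2}.
\]
The same holds for $\J^{1/2}$ and $(\J^\delta)^{1/2}$ with
$\int_\Omega G\,dx$ in place of $\I_\Omega[G]$. This proves continuity.

Let $D$ be a countable dense subset of $\K$. Almost surely,
$\I_\Omega[G]\to\int_\Omega G\,dx$ and $\J_\bN^\delta\to\J^\delta$ at every
point of $D$. This is the strong law of large numbers for the first rule, and
the convergence of Riemann sums of uniformly continuous functions for the
second. On this event the functions $(\J_\bN^\delta)^{1/2}$ and
$(\J^\delta)^{1/2}$ have a common Lipschitz constant, so convergence on $D$
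implies uniform convergence on the compact set $\K$. The limit is bounded, so
the squares also converge uniformly.
\end{proof}

The supremum in Proposition~\ref{prop:sampling} can be taken over $D$ and is
therefore measurable.

Now let $\delta_n\to0$. For each $n$, let data $g_i^{\delta_n}$ satisfying
\eqref{eq:noise} and baselines $B_{i,n}$ be given. A choice of architectures,
a box $\K_n$, and point counts $\bN_n$ determines losses $\J_n$,
$\J_n^{\delta_n}$, and $\J_{n,\bN_n}^{\delta_n}$, which attain their minima
by continuity. The approximation and sampling errors are
\[
e_n=\min_{\K_n}\J_n,
\qquad
\varepsilon_n=\sup_{\K_n}\bigl|\J_{n,\bN_n}^{\delta_n}-\J_n^{\delta_n}\bigr|.
\]
Let $\widehat\Theta_n$ be any minimizer of $\J_{n,\bN_n}^{\delta_n}$ on
$\K_n$, and put $\widehat\sigma_n=\sigma^{\widehat\Theta_n}$. The following
is \cite[Theorem~4.13]{Li}, together with the existence of the networks and
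point counts for which it is stated.

\begin{theorem}
\label{thm:main}
For every boundary factor satisfying \eqref{eq:rho} and for either sampling
rule, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item There is a constant $C$, depending only on $\Omega$, $c_1$, $c_2$, and
$\lambda_q$, such that for all choices as above,
\begin{equation}
\mathcal R(\widehat\sigma_n)\leq C\,(e_n+\delta_n^2+\varepsilon_n).
\label{eq:main}
\end{equation}
Under Assumption~\ref{ass:stability}, we also have
\begin{equation}
\dist_{C(\overline\Omega)}(\widehat\sigma_n,\mathcal M)
\leq\omega\bigl(C\,(e_n+\delta_n^2+\varepsilon_n)\bigr).
\label{eq:main-distance}
\end{equation}
\item Given positive numbers $\eta_n\to0$, there are architectures and boxes
with $e_n<\eta_n$. For any architectures and boxes, there are point counts
with $\min\bN_n\to\infty$ and $\varepsilon_n\to0$.
\item For all choices with $e_n\to0$ and $\varepsilon_n\to0$, we have
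$\mathcal R(\widehat\sigma_n)\to0$. Under Assumption~\ref{ass:stability}, we
also have $\dist_{C(\overline\Omega)}(\widehat\sigma_n,\mathcal M)\to0$.
\end{enumerate}
Limits involving $\varepsilon_n$ or $\widehat\sigma_n$ hold with probability
one under the Monte Carlo rule and are ordinary limits under the quadrature
rule.
\end{theorem}

\begin{proof}
(1) Let $\Theta_n^*$ minimize $\J_n$. Since $\widehat\Theta_n$ minimizes a
function within $\varepsilon_n$ of $\J_n^{\delta_n}$, we have
$\J_n^{\delta_n}(\widehat\Theta_n)\leq\J_n^{\delta_n}(\Theta_n^*)+2\varepsilon_n$.
Take square roots and apply \eqref{eq:noise-loss} at both points to obtain
\[
\J_n(\widehat\Theta_n)^{1/2}
\leq e_n^{1/2}+2\lambda_q^{1/2}\delta_n+(2\varepsilon_n)^{1/2}.
\]
Proposition~\ref{prop:residual} and the Cauchy--Schwarz inequality give
\eqref{eq:main} with $C=(3+4\lambda_q)C_0$. Since $\omega$ is nondecreasing,
\eqref{eq:main-distance} follows.

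(2) The first assertion is Proposition~\ref{prop:approximation} with the
baselines $B_{i,n}$. For the second, almost sure convergence implies
convergence in probability. Hence Proposition~\ref{prop:sampling} provides,
for each $n$, counts with $\min\bN_n\geq n$ and
$\mathbb P(\varepsilon_n>1/n)\leq2^{-n}$. The Borel--Cantelli lemma gives
$\varepsilon_n\to0$ almost surely.

(3) This follows from (1), because $\delta_n\to0$ and $\omega(t)\to0$ as
$t\to0$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We have proved Li's convergence theorem by approximating the exact fields
only in the norm that appears in the loss. The corners of a polygon have zero
arclength, so they play no role in Lemma~\ref{lem:density}. Convexity is
needed only for the regularity of the exact potentials.

The $H^2$ density theorem of \cite{Li} is a stronger approximation statement
than Lemma~\ref{lem:density}, and it remains relevant to losses that contain
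second derivatives. We have not reproved it, nor the variance bound and the
quadrature rate given there, since the convergence theorem neither asserts
nor requires them. As in \cite{Li}, the theorem concerns global minimizers,
gives no rate for $e_n$, and controls the conductivity only under
Assumption~\ref{ass:stability}.

\appendix

\section{The condition on the boundary factor}
\label{app:factor}

For a given factor, \eqref{eq:rho} can usually be checked by inspection, and
Section~\ref{sec:analysis} does not rely on this appendix. We first show that
the condition can be met on every domain considered here.

\begin{lemma}
\label{lem:existence}
There is a boundary factor $\rho_0$ with $\partial_\nu\rho_0<0$ at every
boundary point that is not a vertex.
\end{lemma}

\begin{proof}
Let $X$ be $\overline\Omega$ with the vertices removed. Each $x\in X$ has an
open neighborhood $V$ without vertices and a function $r\in C^{1,1}(V)$ such
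that $r>0$ in $V\cap\Omega$, while $r=0$ and $\partial_\nu r<0$ on
$V\cap\partial\Omega$. At an interior point, take $V\subset\Omega$ and $r=1$.
At a boundary point, write $\Omega$ locally as $\{y_2>\gamma(y_1)\}$ in
rotated coordinates and take $r=y_2-\gamma(y_1)$. Choose
$0\leq\chi\in C_c^\infty(V)$ with $\chi(x)>0$.

Countably many of the sets $\{\chi>0\}$ cover $X$. For the corresponding
functions, put $\rho_0=\sum_kt_k\chi_kr_k$, with $t_k>0$ so small that the
series converges in $C^{1,1}(\R^2)$. Every term is nonnegative in $\Omega$,
vanishes on $\partial\Omega$, and has nonpositive normal derivative. At each
point of $X$, the relevant inequality is strict for at least one term.
\end{proof}

The factor in \cite[Theorem~4.13]{Li} is chosen so that
$\rho\,C^2(\overline\Omega)$ is dense in $H^2(\Omega)\cap H_0^1(\Omega)$.
Part (1) below shows that every such factor satisfies \eqref{eq:rho}, so
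Theorem~\ref{thm:main} contains Li's theorem. Part (2) shows that
\eqref{eq:rho} is necessary for Theorem~\ref{thm:main}(2) to hold for all
liftings. A related obstruction to division by $\rho$ is noted in
\cite{TFZZ}.

\begin{proposition}
Let $\rho$ be a boundary factor for which
$Z=\{x\in\partial\Omega:\partial_\nu\rho(x)=0\}$ has positive length.
\begin{enumerate}[label=(\arabic*)]
\item The space $\rho\,C^2(\overline\Omega)$ is not dense in
$H^2(\Omega)\cap H_0^1(\Omega)$.
\item For the liftings $F_i=\bar u_i+\rho_0$, the loss $\J$ has a positive
lower bound independent of the networks.
\end{enumerate}
\end{proposition}

\begin{proof}
For all $q\in C^2(\overline\Omega)$, we have $\partial_\nu(\rho q)=0$ on $Z$.
By \eqref{eq:star}, this property passes to $H^2$ limits, almost everywhere
on $Z$. Thus $\rho_0\in H^2(\Omega)\cap H_0^1(\Omega)$ is not such a limit,
which proves (1).

For (2), \eqref{eq:exact} gives $g_i=\sigma_b\,\partial_\nu\bar u_i$. Hence
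all trial functions satisfy
\[
d_i-s_i\cdot\nu=\sigma_b\,\partial_\nu u_i-g_i=\sigma_b\,\partial_\nu\rho_0
\qquad\text{a.e. on }Z.
\]
By the Cauchy--Schwarz inequality,
$(\lambda_b^{-1}+\lambda_q^{-1})\,\J(\Theta)
\geq\|\sigma_b\,\partial_\nu\rho_0\|_{L^2(Z)}^2>0$.
\end{proof}

\end{document}
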